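# A short proof of the complexity bound for atomic partial pseudo-independent models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a partial pseudo-independent (PI) model, finite discrete variables are collectively dependent, although variables from different blocks of some partition are pairwise independent. The model is atomic if no proper subset of three or more variables is collectively dependent. Lee and Xiang bounded the number of parameters needed to specify an atomic partial PI model, assuming that the composition property holds in every proper subset. This paper proves the same bound in two short steps. One induction shows that atomicity makes every proper marginal factorize over the blocks. The bound is then read off the cumulative distribution function. The proof is self-contained, allows zero probabilities, and does not need the composition assumption.

## 1. Introduction

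Algorithms that learn a probabilistic network by testing one link at a time can miss dependence that is visible only in a whole group of variables. Pseudo-independent (PI) models are domains in which this happens [1], and they call for a search over several links at once [2]. To weigh the fit of a candidate PI model against its size, such a search needs to know how many parameters the model takes.

Xiang, Lee and Cercone [3] bounded this number for full PI models. Lee and Xiang [4, Theorem 35] extended the bound to atomic partial PI models that satisfy composition in every proper subset. Their proof uses composition to pass from independent pairs to independent blocks. It then treats subpartitions and merged blocks, factorizes the marginals by induction on the number of blocks, and removes hyperplanes one by one from a hypercube of joint probabilities.

Related counts are known for marginal independence models. Drton and Richardson [5] parameterized binary models by Möbius inversion. Boege, Petrović and Sturmfels [6, Corollary 11] used such coordinates to obtain a dimension formula that includes the count for full PI models. Ponce Carrión and Sullivant [7, Section 3] treated general marginal independence models through the cumulative distribution function (CDF). Applying these results here would require knowing that whole groups of variables are independent, whereas a partial PI model supplies only independent pairs.

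This paper gives a proof of the theorem of Lee and Xiang that consists of one lemma and one count. The lemma derives the factorization of the marginals directly from atomicity: a set that is not collectively dependent has a distribution built from three smaller marginals, and it inherits their factorization. To our knowledge this argument is new, and it removes the composition hypothesis. The count uses the CDF in place of the hypercube elimination. That choice of coordinates is classical, and its use for marginal independence models is due to [7]. The parameters themselves are those of [4]. No result from these papers is used in the proof.

## 2. Background

Let $V=\{X_1,\dots,X_n\}$, $n\ge 3$, be a set of random variables, and label the values of $X_i$ by $1,\dots,D_i$. For $A\subseteq V$, write $P(A)$ for the distribution of the variables in $A$, with $P(\emptyset)=1$. An equation between such distributions is asserted for every configuration of the variables. We call $P(V)$ the joint probability distribution (JPD), and write $P(x)$ for its value at $x=(x_1,\dots,x_n)$.

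**Definition 1** (Conditional independence). For disjoint $E,G,C\subseteq V$, the statement $I(E,G\mid C)$ means that $P(E\mid G,C)=P(E\mid C)$ wherever $P(G,C)>0$.

We adopt the convention $0^{-1}=0$, under which $(st)^{-1}=s^{-1}t^{-1}$ for all $s,t\ge 0$. Then $I(E,G\mid C)$ gives

$$
P(E\cup G\cup C)=P(E\cup C)\,P(G\cup C)\,P(C)^{-1}. \tag{1}
$$

Where $P(G\cup C)>0$, this is the definition. Elsewhere both sides are zero.

**Definition 2** (Collective dependence). A set $A$ of at least three variables is *collectively dependent* if it cannot be split into disjoint sets $E,G,C$, with $E$ and $G$ nonempty, such that $I(E,G\mid C)$.

This is Definition 14 of [4], with $E$ and $G\cup C$ in place of $B$ and $A\setminus B$.

**Definition 3** (Partial PI model). A partition $\{B_1,\dots,B_m\}$ of $V$, $m\ge2$, is *marginally independent* if any two variables from different blocks are independent. It is *maximum* if no such partition has more blocks. A distribution over $V$ is a *partial PI model* if it has a marginally independent partition and $V$ is collectively dependent.

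Definition 18 of [4] asks for independence within every selection of one variable per block. This implies the pairwise condition above, so every partition allowed there is allowed here.

**Definition 4** (Atomic model). A partial PI model is *atomic* if no proper subset of $V$ with at least three variables is collectively dependent.

The theorem in [4] also assumes *composition* in proper subsets of $V$, that is, that $I(E,G\mid C)$ and $I(E,H\mid C)$ imply $I(E,G\cup H\mid C)$. We do not assume it.

## 3. Complexity of atomic partial PI models

We first show that the distributions of the blocks determine every proper marginal.

**Lemma 5** (Factorization of proper marginals). *Let $\{B_1,\dots,B_m\}$ be a marginally independent partition of an atomic partial PI model over $V$. For every proper subset $A$ of $V$,*

$$
P(A)=\prod_{j=1}^m P(A\cap B_j). \tag{2}
$$

**Proof.** We use induction on $|A|$. Eq. (2) holds if $A$ lies in one block, or if $A$ is a pair from different blocks.

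Otherwise $|A|\ge3$, so by atomicity $A$ splits into $E,G,C$ satisfying (1), with $E$ and $G$ nonempty. The three sets on the right of (1) are smaller than $A$. Apply (2) to each and collect the factors block by block. This gives $P(A)=f_1\cdots f_m$, where $f_j$ depends only on the variables in $A\cap B_j$.

Let $c_j$ be the sum of $f_j$ over the configurations of $A\cap B_j$. Summing out all of $A$ gives $c_1\cdots c_m=1$. Summing out $A\setminus B_j$ then gives $P(A\cap B_j)=f_j/c_j$. The product of these $m$ equations is (2). ∎

The main result follows because the CDF involves only a proper subset of $V$ as soon as one of its arguments takes its largest value.

**Theorem 6** (Complexity of atomic partial PI models). *Let $M$ be an atomic partial PI model over $V=\{X_1,\dots,X_n\}$, where $X_i$ has $D_i$ values. Let $\{B_1,\dots,B_m\}$ be any marginally independent partition, for instance a maximum one, and let $D_{(B_j)}=\prod_{X_i\in B_j}D_i$. Then the number of parameters required to specify the JPD of $M$ is at most*

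$$
\omega_{ap}=\prod_{i=1}^n (D_i-1)+\sum_{j=1}^m\bigl(D_{(B_j)}-1\bigr). \tag{3}
$$

**Proof.** Take as parameters

- (a) the joint probabilities $P(y)$ with $y_i<D_i$ for all $i$;
- (b) all but one of the values of each block distribution $P(B_j)$.

There are $\omega_{ap}$ of them, and those in (b) determine each $P(B_j)$, since its values sum to one. We show that the parameters determine the CDF

$$
F(x)=\Pr(X_1\le x_1,\dots,X_n\le x_n).
$$

If $x_i<D_i$ for all $i$, then $F(x)=\sum_{y\le x}P(y)$ is a sum of parameters from (a).

If $x_i=D_i$ for some $i$, the condition $X_i\le x_i$ always holds, so $F(x)$ is the probability of an event concerning only $V\setminus\{X_i\}$. Lemma 5 for this set gives

$$
F(x)=\prod_{j=1}^m \Pr(X_k\le x_k\text{ for all }X_k\in B_j), \tag{4}
$$

which is determined by (b).

Finally, the CDF determines the JPD. Expanding $\prod_i\bigl(\mathbf 1[X_i\le x_i]-\mathbf 1[X_i\le x_i-1]\bigr)$ and taking expectations gives

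$$
P(x)=\sum_{e\in\{0,1\}^n}(-1)^{e_1+\dots+e_n}F(x-e), \tag{5}
$$

where $F$ is zero when one of its arguments is zero. ∎

Theorem 35 of [4] is the case of Theorem 6 in which the partition is maximum and composition is assumed in addition. The following example shows the reconstruction on a small domain.

**Example 7** (Recovering a joint probability). Table 1 is an atomic partial PI model on three binary variables, with blocks $\{X_1,X_2\}$ and $\{X_3\}$.

*Table 1. An atomic partial PI model.*

| $x$ | 111 | 112 | 121 | 122 | 211 | 212 | 221 | 222 |
|---|---|---|---|---|---|---|---|---|
| $P(x)$ | 0.23 | 0.17 | 0.02 | 0.08 | 0.02 | 0.08 | 0.23 | 0.17 |

Eq. (3) gives $1+3+1=5$ parameters. They are $P(1,1,1)=0.23$, the values $0.4,\,0.1,\,0.1$ of $P(X_1,X_2)$ at $(1,1),(1,2),(2,1)$, and $\Pr(X_3=1)=0.5$. We have $F(1,1,1)=0.23$, and (4) gives $F(1,1,2)=0.4$, $F(1,2,1)=0.25$ and $F(1,2,2)=0.5$. By (5),

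$$
P(1,2,2)=0.5-0.4-0.25+0.23=0.08,
$$

in agreement with the table.

When every block is a single variable, (3) becomes $\prod_i(D_i-1)+\sum_i(D_i-1)$, the known bound for full PI models [3, 4].

## 4. Conclusion

The two terms of the bound of Lee and Xiang correspond to two kinds of values of the CDF. The product term counts the points at which no variable is at its largest value. At every other point the CDF is a product of block probabilities, and the sum term counts the parameters of the blocks. Atomicity and pairwise independence between blocks are enough for this factorization, so the bound holds for every atomic partial PI model on finite discrete variables, with no composition hypothesis. As in [4], it is an upper bound, and a model with further constraints may need fewer parameters.
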